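# Exact Recovery by BYY Binary Matrix Factorization from Random Seeds at Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Chen and Xu showed that their BYY-BMF algorithm converges in one iteration on a noiseless matrix with $m$ blocks, and estimated that a random start finds the blocks with probability $m!/m^m$. We prove convergence, optimality of the harmony and correct model selection under random additions and deletions. The update rules are unchanged, but each component starts from one random row. The better of two runs, one of which subsamples its first half-step, is exact with probability tending to one. The number of blocks is unknown and may be nearly linear in the dimension, and polylogarithmically many ones per row suffice. Earlier recovery guarantees for synchronous label propagation on a static block model needed degree about $s^{3/4}$ in blocks of size $s$.

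## 1 Random Additions and Deletions

Let $\boldsymbol A^*Y^*$ be an $n\times N$ binary matrix whose rows and columns are partitioned into $m^*$ all-one blocks of sizes $n_j\times N_j$. We observe a matrix $X$ with independent entries, equal to 1 with probability $p$ inside the blocks and $q<p$ outside. We also regard $X$ as a bipartite graph on its rows and columns.

Theorem 1 of [1] treats $p=1$, $q=0$. For noisy data, [1] reports from experiments that a few more iterations suffice and that the correct solution still has the largest harmony.

BYY-BMF is a penalized form of synchronous label propagation [2]. The closest analyses concern undirected graphs in which every vertex starts with its own label. Kothapalli, Pemmaraju and Sardeshmukh [3] recover blocks of size $s$ when $sp^4\gtrsim\log n$ and $sp^2>8nq$. Kiwi et al. [4] reach degree $n^{5/8+\epsilon}$ for a single block, and describe passing $n^{1/2}$ as an open problem. At degrees below a small power of $n$, the algorithm of [3] fails even on a single block [5].

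The idea of starting from a few random seeds appears in Clementi et al. [6]. Their graph changes randomly over time, the number of blocks is bounded, $p/q$ is a power of $n$, and the update rule changes between phases. Other guarantees for likelihood iterations at low degree assume an informative or spectral start [7, 8].

We analyze one update rule on one fixed matrix, from a start that is independent of the data. The result reaches polylogarithmic degree with any number of blocks. It concerns this local iteration, and is not a new statistical threshold. For recovery by convex programming, see [9].

## 2 An Analysis of BYY-BMF under Noise

### 2.1 Details of the Seeded Algorithm

The likelihood of [1], with $\eta=1$ and $\nu>0$, gives $x_{uv}=1$ the probability $1-\exp(-\mathbf a_u^T\boldsymbol y_v-\nu)$. Put
$$1/\tau=1+\ln\frac{1-e^{-1-\nu}}{1-e^{-\nu}}.$$
Every $\tau\in(0,1)$ arises in this way. The convention of a very small $\nu$ in [1] corresponds to a very small $\tau$.

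The Yang-Step consists of two *half-steps*, which relabel first all columns and then all rows. By eq.(2) and eq.(3) of [1], a vertex $v$ takes the label $\ell$ with the largest score
$$c_\ell(v)-b_\ell,\qquad b_\ell=\tau\big(|L_\ell|+\ln(1/\pi_\ell)\big).\tag{1}$$
Here $L_\ell$ is the set of vertices with label $\ell$ on the opposite side, and $c_\ell(v)$ is the number of neighbors of $v$ in $L_\ell$. The weight $\pi_\ell$ is $\alpha_\ell$ for a column and $\beta_\ell$ for a row. Ties go to the smaller index. The Ying-Step makes the weights on each side proportional to the label counts plus Dirichlet pseudo-counts.

**Initialization.** Choose $K$ distinct rows, the *seeds*. Column $\ell$ of $\boldsymbol A^{(0)}$ has a single 1, at seed $\ell$. Add two empty components, one with $\beta=0$ and one with $\alpha=0$. Each is available to one side only, and we call it label 0 on that side. The $K+1$ available labels start with equal weights. Label 0 has pseudo-count 1, and all other pseudo-counts are 0. Thus every positive weight is at least $1/(n+N)$.

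We also allow a *sampling rate* $\varphi\le1$. In the first half-step only, each entry is counted in $c_\ell$ independently with probability $\varphi$. The plain run has $\varphi=1$.

Let $Z_{uv}=1$ if row $u$ and column $v$ have the same nonzero label, and $Z_{uv}=0$ otherwise. With point estimates, the harmony after a Ying-Step is, up to an additive constant,
$$H=\tau^{-1}\sum_{u,v}(x_{uv}-\tau)Z_{uv}+\Psi_{\rm row}+\Psi_{\rm col}.\tag{2}$$
Here $\Psi=(k_0+1)\ln(k_0+1)+\sum_{\ell\ge1}k_\ell\ln k_\ell$, where $k_\ell$ are the label counts on that side.

### 2.2 Convergence, Harmony and Model Selection

Time $h$ counts half-steps. Let $V_h$ be the rows for even $h$ and the columns for odd $h$, and let $B_{j,h}$ be the *part* of block $j$ in $V_h$. Define
$$s=\min_{j,h}|B_{j,h}|,\qquad d=ps,\qquad T=\lceil \ln s/\ln d\rceil,$$
$$d_h=p\min_j|B_{j,h}|,\qquad D_h=p\max_j|B_{j,h}|+q|V_h|,\qquad D=\max(D_0,D_1).$$
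We assume that, for some $\Lambda\ge\ln^2(n+N)$,
$$d\ge\Lambda^{600},\qquad q\le\Lambda^{-50}p,\qquad D\le\Lambda d,\qquad (D_h/d_h)^T\le\Lambda\quad(h=0,1).\tag{3}$$
We take $\tau\le\Lambda^{-30}p$ in one of the ranges
$$\text{(i) }\ \tau\le\frac{d}{20(n+N)},\qquad\qquad\text{(ii) }\ \tau\ge\max(\Lambda^{20}q,\ pd^{-1/5}).\tag{4}$$
For $\varphi\in[d^{-1/4},1]$, put $\varepsilon=(\varphi d)^{-1/2}$, $G_h=\varphi d_1\cdots d_h$ and $\mu_h=pG_h$. Call $\varphi$ *admissible* if
$$2\varphi Kq\le\ln\Lambda\qquad\text{and}\qquad\Lambda^{25}\varepsilon\le\mu_t\le\Lambda^{-25}/\varepsilon\ \text{ for some }t\ge0.\tag{5}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds under the above assumptions, for $n+N$ sufficiently large. Fix any seed set with between $1$ and $\Lambda$ seeds in each block.*

*(a) If $\varphi$ is admissible, then with probability at least $1-e^{-c\Lambda}$, BYY-BMF reaches $\hat{\boldsymbol A}\hat Y=\boldsymbol A^*Y^*$ within $T+1$ Ying-Yang iterations and stays there. Deleting the components that have a zero weight leaves $\hat m=m^*$.*

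*(b) For every $\varphi'\in[d^{-1/4},d^{-1/5}]$, at least one of the rates $1$ and $\varphi'$ is admissible.*

*(c) In range (ii), with probability at least $1-e^{-c\Lambda}$, the true partition is the unique maximizer of $H$ over all labelings, up to the names of the labels.*

In the noiseless setting of [1], no condition on the sizes is needed. Suppose that $\tau(1+\ln(n+N))<1$ and every block has a seed. By eq.(1), the plain run gives each column the label of the first seed of its block, and the rows follow. Hence one iteration is always exact.

**Corollary 1.** *Assume eq.(3), and take $\tau\le\Lambda^{-30}p$ in range (ii). Choose the seeds uniformly at random, with $K\max_jn_j/n\le\Lambda/2$. Run $T+1$ iterations with each of the rates $1$ and $\varphi'$, and keep the output with the larger harmony. Then*
$$\Pr\{\hat{\boldsymbol A}\hat Y=\boldsymbol A^*Y^*,\ \hat m=m^*\}\ge1-m^*e^{-K\min_jn_j/n}-e^{-c\Lambda}.$$

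To illustrate the conditions, take $m^*$ blocks of size $s\times s$. Any $K$ between $2m^*\ln n$ and $\Lambda m^*/2$ gives failure probability $O(1/n)$. Let $a=m^*q/p$, which is about the ratio of added to surviving ones. The last two conditions of eq.(3) reduce to $(1+a)^T\le\Lambda$.

1. With $\Lambda=\ln^2(2n)$, $q/p\le\Lambda^{-50}$ and $a\le1/\ln(2n)$, polylogarithmic degree suffices. The number of blocks may range from 1 to $n/\mathrm{polylog}\,n$.
2. With $\Lambda=d^{1/600}\ge\ln^2(2n)$ and $m^*\ge a\Lambda^{50}$, any constant $a$ is allowed once $d\ge\exp(C_a\sqrt{\ln s})$. If $d\ge s^\delta$ for a fixed $\delta>0$, then $a$ may be a small power of $d$. Almost all observed ones are then noise, and the number of iterations is bounded.
3. The plain run is admissible if $2Kq\le\ln\Lambda$ and $\ln s/\ln d$ is at distance at least $25\ln\Lambda/\ln d$ from $\mathbb Z+\frac12$.

The result is asymptotic and the exponents are not optimized. Part (a) does not cover constant $q/p$, or the dense random initialization of [1].

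The proof has three stages. First the labels spread as in a breadth-first search. When they begin to collide, eq.(1) resolves equal counts in the same order at every vertex, and this gives one label per block a lead that exceeds the random fluctuations. Finally, the remaining errors disappear one search layer at a time. The advantage from ties in the first round was used in [3, 4], and staged exposure of the graph in [4]. Here the decisive ties may come after an unbounded number of rounds.

**Conventions.** An event is *very likely* if it fails with probability at most $e^{-\Omega(\Lambda)}$. Any polynomial number (in $n+N$) of such events very likely hold together. By Bernstein's inequality, a sum $S$ of independent variables in $[0,w]$ with mean at most $M$ very likely satisfies
$$|S-\mathbb ES|\le\sqrt{\Lambda wM}+\Lambda w.\tag{6}$$
So, very likely, every vertex of $V_{h-1}$ has degree at most $(1+1/\Lambda)D_h$, at least $(1-o(1))d$ neighbors in its own block, and $o(d)$ neighbors in each other block.

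Let $E=X-\mathbb EX$. The matrix Bernstein inequality [10] gives $\Pr\{\|E\|\ge y\}\le(n+N)e^{-y^2/(2D+2y/3)}$. Thus $\|E\|\le\omega:=\sqrt{\Lambda D}$ is very likely.

Fix an admissible $\varphi$ and an index $t$ as in eq.(5). Put $\bar G_h=\varphi D_1\cdots D_h$ and $\rho_h=\min(1,\mu_h)$. By eq.(3), every part has size at most $\Lambda s$, we have $T\le\sqrt\Lambda$ and $d^{-1/2}\le\varepsilon\le d^{-3/8}$, and
$$\bar G_h\le\Lambda G_h\ \ (h\le T),\qquad d\mu_h\le\mu_{h+1}\le\Lambda d\mu_h,\qquad G_{h+1}\le\Lambda\mu_hs.$$
Let $r$ be the first index with $\mu_r\ge d^{-1/4}$. Since $d^{-1/2}\le\mu_t\le d^{1/2}$ and $\mu_{T-1}\ge\varphi$,
$$r\in\{t,t+1\},\qquad r\le T-1,\qquad\mu_r\le\Lambda d^{3/4}.$$

For $\ell\ge1$, let $L_{\ell,h}\subset V_h$ be the set with label $\ell$ at time $h$. Let $U_h\subset V_h$ consist of the vertices that have had a nonzero label at some time up to $h$, with $U_h=\emptyset$ for $h<0$. A vertex is *fresh at time $h$* if it lies in $V_h\setminus U_{h-2}$. Put
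$$W_{\ell,h}=L_{\ell,h}\setminus U_{h-2},\qquad z_{\ell,h}=|L_{\ell,h}\setminus W_{\ell,h}|.$$
Let $P$ be the symmetric matrix of edge probabilities on all vertices, and write $P(v,S)=\sum_{u\in S}P_{vu}$. A label $\ell\ge1$ is *native* to the block of its seed and *foreign* to the other blocks.

A half-step reads only the entries at vertices that currently have a nonzero label. The first half-step draws its sample and reads only the sampled entries. The *history at time $h$* is everything read in the first $h$ half-steps. Unread entries keep their original independent laws. We condition only on histories, and use only those established bounds that the history determines.

**Lemma 1.** *The following are very likely.*

*(a) For $1\le h\le r$, the set $U_h$ has density at most $\Lambda^4\mu_h/d\le\Lambda^5d^{-1/4}$ in every part, and $P(v,U_h)\le\Lambda^4\mu_h$ for all $v$. Also $P(v,U_0)\le\Lambda^2p$.*

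*(b) Up to time $r+2$, a vertex takes a label $\ell\ge1$ only if $c_\ell\ge1$. We have $|L_{\ell,h}|\le2\bar G_h$ for $1\le h\le r+1$. A label $\ell\ge 1$ present at time $h\le r$ has $b_\ell\le3\Lambda^{-29}\max(1,\mu_h)$ in the next half-step.*

*(c) Let $v$ be fresh at time $h+1$. If $h\le r+1$, all entries at $v$ in the history at time $h$ are zero. If $h\le r$, then $v$ has at most $3\Lambda^4\max(1,\mu_h)$ neighbors in $U_h$.*

*(d) $z_{\ell,h}\le\Lambda^5\bar G_h/d$ for $h\le r+1$. In particular, $z_{\ell,h+1}\le\Lambda^7\mu_hs/d$ for $h\le r$.*

**Proof:** If $S\subset V_h$ has density at most $\delta$ in every part, then $P(v,S)\le\delta D_h$. The seeds have density at most $\Lambda/s$, which gives the bound for $U_0$. For $1\le h\le r$, let $\delta_h=(\Lambda/s)\varphi D_0\cdots D_{h-1}$. Then
$$\delta_hD_h=(\Lambda/s)D_0\bar G_h\le\Lambda^3\mu_h.$$
So (a) follows if the density of $U_h$ is at most $(1+1/\Lambda)^h\delta_h\le2\delta_h$. We prove this together with (b) and (c), by induction on time.

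The weights used after time $h$ are either uniform or come from time $h-1$, when label 0 held a majority. Thus $b_0\le b_\ell$, which gives the first claim of (b). The size bound follows from eq.(6) at time 1, and from the degree bound afterwards. A label present at time $h\ge2$ was present at time $h-1$, so its weight is positive. Hence $b_\ell\le\tau(2\Lambda G_h+\Lambda)$ for $h\ge1$, and $b_\ell\le\tau\Lambda$ for $h=0$. This proves (b).

For $h<r$ these penalties are below 1, so every vertex with a positive count takes a nonzero label. This gives the first claim of (c). The second follows from (a) and eq.(6).

Fresh vertices take nonzero labels independently. The probability is at most $P(v,U_h)$, or $\varphi P(v,U_0)$ in the first half-step. Apply eq.(6), using $\delta_{h+1}s\ge\Lambda\varphi d$, and add $U_{h-1}$, whose density is $O(\delta_{h+1}/d)$. This completes the induction.

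For (d), we have $z_{\ell,0}=z_{\ell,1}=0$. A vertex counted by $z_{\ell,h+1}$ lies in $U_{h-1}$ and has a neighbor in $L_{\ell,h}$. By (b) and (c), for $1\le h\le r$,
$$z_{\ell,h+1}\le(1+1/\Lambda)D_{h+1}z_{\ell,h}+3\Lambda^4\cdot2\bar G_h.$$
Iterating gives $z_{\ell,h}\le12T\Lambda^4\bar G_h/d$. Q.E.D.

By (c), given the history, the counts $c_\ell(v)$ of fresh vertices are mutually independent sums of Bernoulli variables. Each includes all entries between $v$ and $W_{\ell,h}$, and possibly some between $v$ and the rest of $L_{\ell,h}$. For $h=0$ the probabilities carry a factor $\varphi$.

**Lemma 2.** *Let $\sigma$ be the seed of $\ell$, let $1\le h\le r+1$, and let $S$ be a part in $V_h$ or its complement in $V_h$. Very likely, both $|W_{\ell,h}\cap S|$ and $|L_{\ell,h}\cap S|$ are within $\Lambda^6(\varepsilon+\mu_{h-1})G_h$ of $\varphi(P^h1_S)(\sigma)$. The last number is the same for all seeds of one block.*

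**Proof:** Let $f_i=P^{h-i}1_S$, so that $0\le f_i\le\bar G_h/\bar G_i$. Put $\Phi_0=\varphi f_0(\sigma)$, and $\Phi_i=\sum_{v\in W_{\ell,i}}f_i(v)$ for $i\ge1$. All these numbers are at most $2\bar G_h$.

For $i\ge1$, a fresh vertex $v$ joins $W_{\ell,i+1}$ with probability between $(1-\Lambda^4\mu_i)P(v,W_{\ell,i})$ and $P(v,L_{\ell,i})$. The lower bound is trivial if $\Lambda^4\mu_i\ge1$. Otherwise it suffices that $v$ has exactly one neighbor with a nonzero label, and that this neighbor lies in $W_{\ell,i}$.

Multiply by $f_{i+1}(v)$ and sum, using $Pf_{i+1}=f_i$. Replacing $L_{\ell,i}$ by $W_{\ell,i}$ costs at most $\Lambda^5\bar G_h/d$, by Lemma 1(d). Omitting the vertices of $U_{i-1}$ costs at most $2\Lambda^4\bar G_h/d$, because $P(u,U_{i-1})\le\Lambda^4$ for all $u$. Thus the conditional mean of $\Phi_{i+1}$ is
$$\Phi_i+O(\Lambda^4\mu_i+\Lambda^5/d)\,\bar G_h.$$
The same holds for $i=0$, with the factor $\varphi$ in the probabilities.

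Each term of $\Phi_{i+1}$ is at most $\varepsilon^2\bar G_h$, so eq.(6) bounds its fluctuation by $O(\sqrt\Lambda\,\varepsilon\bar G_h)$. Summing over $i<h$ gives $|\Phi_h-\Phi_0|=O(\Lambda\varepsilon+\Lambda^4\mu_{h-1})\bar G_h$. Now use $\bar G_h\le\Lambda G_h$ and Lemma 1(d). Q.E.D.

Put $\kappa=\Lambda^2q/p+\Lambda^7d^{-1/4}\le2\Lambda^{-48}$. For $v$ fresh at time $h+1$, let $F_\ell(v)$ be the probability, given the history at time $h$, that $v$ takes label $\ell$.

**Lemma 3.** *Let $h\le r$, and let $v$ be fresh at time $h+1$. Some label native to the block of $v$ has $F_\ell(v)\ge\Lambda^{-6}\rho_h$. Every foreign label has $F_\ell(v)\le\kappa\Lambda^2\rho_h$. If $\mu_h>\Lambda^2$, then $v$ very likely takes a native label.*

**Proof:** Write $\mu=\mu_h$, and let $v$ lie in block $j$. We first show that
$$\mu/2\le\mathbb Ec_\ell\le2\Lambda\mu\ \ (\ell\text{ native}),\qquad\mathbb Ec_\ell\le\kappa\mu\ \ (\ell\text{ foreign}),\qquad\sum_{\ell\ge1}\mathbb Ec_\ell\le\Lambda^4\mu.\tag{7}$$
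This is immediate for $h=0$. For $h\ge1$, expand $\varphi(P^h1_{B_{j,h}})(\sigma)$ as a sum over walks. For a native seed, the walks inside block $j$ contribute at least $G_h$, so Lemma 2 gives $|W_{\ell,h}\cap B_{j,h}|\ge G_h/2$. A walk from a foreign seed enters block $j$ at some step $i$, and that step has total weight at most $(q/p)D_i$. The sum is then at most $h(q/p)\bar G_h$. Since $\varepsilon+\mu_{h-1}\le2d^{-1/4}$, Lemmas 1 and 2 give eq.(7).

If $\mu\le\Lambda^2$, the bound for foreign labels follows from $F_\ell\le\mathbb Ec_\ell$. In this range, native penalties are below 1. We bound the probability that some native label wins in four cases.

- *$h=0$.* A given native count is 1 and all foreign counts are 0 with probability at least $\mu(1-\varphi q)^K\ge\mu/\Lambda$.
- *$h\ge1$ and $\mu\le\Lambda^{-4}/2$.* A given native count is positive and all foreign counts are 0 with probability at least $\mu/8$.
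- *$h\ge1$ and $\Lambda^{-4}/2<\mu\le\Lambda^2$.* A given native count is at least 2 with probability $\Omega(\rho_h^2)=\Omega(\Lambda^{-4}\rho_h)$. Independently, some foreign count is at least 2 with probability at most $\kappa\Lambda^4\mu^2\le1/2$.
- *$\mu>\Lambda^2$.* Very likely, all native counts are at least $\mu/3$ and all foreign counts are at most $\mu/10$. Native penalties are $o(\mu)$.

In every case a native label wins with probability $\Omega(\Lambda^{-4}\rho_h)$. There are at most $\Lambda$ native labels. Q.E.D.

Write $(\ell,y)\succ(\ell',y')$ if eq.(1), with its tie rule, prefers label $\ell$ with count $y$ to label $\ell'$ with count $y'$. We say that a native label $\lambda$ *leads its block by $\Delta$ at time $h$, with error $\theta$*, if the following holds given the history. For each $v$ in the block that is fresh at time $h+1$, and each other native label $\ell$, there is a copy $\tilde c$ of $c_\ell(v)$ such that $(\tilde c,c_\lambda(v))$ is independent of all the other counts of $v$, and
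$$\Pr\{(\lambda,c_\lambda)\succ(\ell,\tilde c+\Delta)\}\ge1-\theta.\tag{8}$$

For $h\in\{t,r\}$, define
$$\Delta_t=0,\qquad\gamma_h=\Lambda^{-15}\rho_h^2\min\Big(1,\frac{\Delta_h+1}{\sqrt{\mu_h}}\Big),\qquad\Delta_{h+1}=\lfloor\gamma_hd/6\rfloor.$$
Thus $\gamma_t=\Lambda^{-15}\min(\mu_t^2,\mu_t^{-1/2})$. If $r=t+1$, then $d^{-1/2}\le\mu_t<d^{-1/4}$ and $\sqrt d\le\mu_r\le\Lambda d\mu_t$, which gives $\gamma_r\ge\Lambda^{-31}d^{1/4}\mu_t$. These formulas imply
$$\gamma_h\ge\Lambda^8\mu_h/d,\qquad\gamma_hs\ge\Lambda^3\sqrt{\rho_hs},\qquad\gamma_hd\ge\Lambda^3,\qquad\gamma_rd\ge\Lambda^4\sqrt{\rho_rd}.\tag{9}$$
To check this when $\mu_h\le1$, note that $h=t$, and use $\mu_t\ge\Lambda^{25}\varepsilon$, $\mu_ts\ge\varepsilon^{-2}$ and $\mu_r\ge d^{-1/4}$. When $\mu_h\ge1$, the formulas give both $\gamma_h\ge\Lambda^{-31}d^{-1/4}$ and $\gamma_h\ge\Lambda^{-32}d^{-3/4}\mu_h$.

**Lemma 4.** *In each block, let $\lambda$ be the native label with the smallest penalty $b_\ell$ after time $t$, with ties resolved by index. Then $\lambda$ leads by $0$ at time $t$, with error $\gamma_t$.*

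**Proof:** Since $(\lambda,y)\succ(\ell,y)$ for all $y$, it suffices to bound the total variation distance between $c_\lambda$ and $c_\ell$ by $\gamma_t$. For $t=0$ their laws are equal.

Let $t\ge1$. Then $p=\mu_t/G_t\le\varepsilon$ and $\mu_{t-1}\le\varepsilon$. By Lemma 2, both counts have the form $\mathrm{Bin}(M,p)+\mathrm{Bin}(M',q)+R$ with independent terms. Here $M\ge G_t/2$ and $M'$ are common to the two labels, and each remainder $R$ is a nonnegative integer with mean $O(\Lambda^6\varepsilon\mu_t)$.

By unimodality, the total variation distance between $\mathrm{Bin}(M,p)$ and its shift by one equals its largest point probability. This is $O(\min(1,\mu_t^{-1/2}))$. The required distance is therefore $O(\Lambda^6\varepsilon\min(\mu_t,\sqrt{\mu_t}))$, which is $O(\Lambda^{-4}\gamma_t)$ by eq.(5). Q.E.D.

We call $\lambda$ the *leader* of its block. Different blocks have different leaders. The next lemma plays the role of the binomial comparison in [4].

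**Lemma 5.** *Let $h\in\{t,r\}$, and suppose that $\lambda$ leads by $\Delta_h$ at time $h$, with error $\gamma_h$. Then, at every vertex of the block that is fresh at time $h+1$, we have $F_\lambda\ge\Lambda^{-6}\rho_h/2$, and $F_\lambda-F_\ell\ge\gamma_h$ for each other native label $\ell$.*

**Proof:** Drop the index $h$. Let $\mathcal E(y)$ be the event that $(\ell,y)$ is preferred to every label other than $\lambda$ and $\ell$. It increases with $y$, and it is independent of $(c_\lambda,\tilde c,c_\ell)$.

On the event in eq.(8), $\lambda$ wins whenever $\tilde c+\Delta\ge c_\ell$ and $\mathcal E(\tilde c)$ holds. On the same event, $\ell$ wins only if $c_\ell>\tilde c+\Delta$ and $\mathcal E(c_\ell)$ holds. Exchanging the independent copies $\tilde c$ and $c_\ell$ gives
$$F_\lambda-F_\ell\ge\Pr\{|\tilde c-c_\ell|\le\Delta,\ \mathcal E(\tilde c)\}-2\gamma.\tag{10}$$
In particular $F_\lambda\ge F_\ell-2\gamma$, and Lemma 3 gives the first claim.

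The second claim is clear if $F_\ell\le F_\lambda/2$, so assume $F_\ell\ge\Lambda^{-6}\rho/4$. By eq.(6) and eq.(7), $\tilde c$ very likely lies in a fixed interval of length $O(\Lambda(1+\sqrt\mu))$. Cover this interval by disjoint sets $Q_1,\dots,Q_J$ of $\Delta+1$ consecutive integers, where $J\le\Lambda^2\max(1,\sqrt\mu/(\Delta+1))$.

We have $\Pr\{\mathcal E(\tilde c)\}\ge F_\ell$. By independence and the Cauchy–Schwarz inequality, the probability in eq.(10) is at least
$$\sum_i\Pr\{\tilde c\in Q_i,\mathcal E(\tilde c)\}\Pr\{c_\ell\in Q_i\}\ \ge\ \sum_i\Pr\{\tilde c\in Q_i,\mathcal E(\tilde c)\}^2\ \ge\ \frac{(F_\ell/2)^2}{J}=\Omega(\Lambda\gamma).$$
This exceeds $3\gamma$. Q.E.D.

**Lemma 6.** *Under the hypothesis of Lemma 5, very likely $\lambda$ leads by $\Delta_{h+1}$ at time $h+1$, with error $e^{-\Omega(\Lambda)}$. Moreover, $\lambda$ then holds at least $\Lambda^{-7}\rho_hs$ fresh vertices of its block, and every label $\ell\ge1$ has $|L_{\ell,h+1}|\le2\Lambda^4\rho_hs$.*

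**Proof:** Drop the index $h$ from $\mu$, $\rho$ and $\gamma$. Let $I_\ell$ and $O_\ell$ count the vertices of $W_{\ell,h+1}$ inside and outside the native block of $\ell$.

By eq.(7), $\mathbb EI_\ell\le2\Lambda^2\rho s$. So $I_\ell$ very likely deviates from its mean by at most $\Lambda^2\sqrt{\rho s}$, which is $o(\gamma s)$ by eq.(9). Each part has at least $s/2$ fresh vertices. Hence Lemma 5 gives, for every other native label $\ell$,
$$I_\lambda\ge\Lambda^{-7}\rho s,\qquad I_\lambda-I_\ell\ge\gamma s/3.$$
Lemma 1(d) and eq.(9) give $z_{\ell,h+1}=o(\gamma s)$ for all labels.

If $\mu>\Lambda^2$, then very likely all $O_\ell$ vanish, by Lemma 3, and $|L_{\ell,h+1}|\le2\Lambda s$. If $\mu\le\Lambda^2$, then $|L_{\ell,h+1}|\le2\bar G_{h+1}\le2\Lambda^4\rho s$. In this case $\varepsilon\le\mu$ and $\gamma\ge\Lambda^{-20}\mu^2$, so Lemma 2 yields
$$|O_\lambda-O_\ell|\le4\Lambda^7\mu^2s\le4\Lambda^{27}\gamma s.$$

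Put $g=p(I_\lambda-I_\ell)\ge\gamma d/3\ge\Lambda^2$. Since $\tau\le\Lambda^{-30}p$, the penalties in the next half-step satisfy
$$b_\lambda-b_\ell\le\tau\big(I_\lambda-I_\ell+|O_\lambda-O_\ell|+z_{\lambda,h+1}+\Lambda\big)=o(g).$$

At a vertex of the block that is fresh at time $h+2$, the count $c_\ell$ is an independent sum of $\mathrm{Bin}(I_\ell,p)$, $\mathrm{Bin}(O_\ell,q)$ and Bernoulli variables of total mean $o(g)$. The same holds for $\lambda$. Let $\tilde c$ and $c_\lambda$ share the term $\mathrm{Bin}(I_\ell,p)+\mathrm{Bin}(\min(O_\lambda,O_\ell),q)$. The rest of $c_\lambda$ has mean at least $g$, and the rest of $\tilde c$ has mean $o(g)$. By eq.(6), very likely
$$c_\lambda-b_\lambda>\tilde c-b_\ell+g/2.$$
Finally, $g/2\ge\Delta_{h+1}$. Q.E.D.

**Lemma 7.** *Very likely, at time $r+2$ every vertex of $V_{r+2}\setminus U_r$ takes the leader of its block.*

**Proof:** Apply Lemma 4 and then Lemma 6, the latter twice if $r=t+1$. Each leader $\lambda$ leads by $\Delta_{r+1}$ at time $r+1$, with error $e^{-\Omega(\Lambda)}$. Write $\rho=\rho_r\ge d^{-1/4}$, and fix a fresh vertex in block $j$.

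Every count has mean at most $2\Lambda^4\rho d$. For another native label $\ell$, eq.(6) and eq.(9) very likely give $|\tilde c-c_\ell|\le\Lambda^3\sqrt{\rho d}\le\Delta_{r+1}$. So $\lambda$ is preferred to $\ell$.

For a foreign label $\ell$, Lemmas 3 and 1(d) very likely give
$$|L_{\ell,r+1}\cap B_{j,r+1}|\le2\kappa\Lambda^3\rho s+2\Lambda+\Lambda^8d^{-1/4}\rho s\le\Lambda^4\kappa\rho s.\tag{11}$$
Its count therefore has mean at most $(\Lambda^4\kappa+2\Lambda^4q/p)\rho d$, and is very likely at most $\Lambda^{-42}\rho d$.

The leader very likely has count at least $\Lambda^{-7}\rho d/2$, and its penalty is at most $3\Lambda^{-26}\rho d$. It beats every foreign label, and also label 0, whose score is at most zero. Q.E.D.

The last lemma needs no balance between the blocks. Its splitting of the noise matrix is standard in the analysis of convex relaxations; see [9].

**Lemma 8.** *Suppose only that $D\ge\Lambda\ge\ln^2(n+N)$ and $s\min(p-\tau,\tau-q)>9\omega$. Then the true partition is very likely the unique maximizer of $H$, up to the names of the labels.*

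**Proof:** Let $Z^*=\boldsymbol A^*Y^*$. Take any labeling, and let $k$ be the number of entries where $Z\ne Z^*$. Then
$$\langle\mathbb EX-\tau,\ Z-Z^*\rangle\le-k\min(p-\tau,\tau-q).$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections that average over row parts and column parts. Put $E_2=(I-\Pi)E(I-\Pi')$ and $E_1=E-E_2$. By eq.(6), very likely all entries of $\Pi E$, $E\Pi'$ and $\Pi E\Pi'$ have absolute value at most $2\omega/s$. Hence $\langle E_1,Z-Z^*\rangle\le6\omega k/s$.

Next, $\langle E_2,Z^*\rangle=0$. For $\ell\ge1$, let $e_{j\ell}$ and $e'_{j\ell}$ be the fractions of the rows and columns of block $j$ that have label $\ell$. Write $Z$ as a sum of rank-one matrices, one per label. Using $\|E\|\le\omega$ and $2xy\le x^2+y^2$, we obtain
$$\langle E_2,Z\rangle\le\frac\omega2\sum_{j,\ell}\big[n_je_{j\ell}(1-e_{j\ell})+N_je'_{j\ell}(1-e'_{j\ell})\big].$$
Now
$$\sum_\ell e_{j\ell}(1-e_{j\ell})\le2\big(1-\max_\ell e_{j\ell}\big)\le2\Big(1-\sum_\ell e_{j\ell}e'_{j\ell}\Big),$$
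and likewise for $e'$. The number of zeros of $Z$ in block $j$ is $n_jN_j(1-\sum_\ell e_{j\ell}e'_{j\ell})$. Thus $\langle E_2,Z\rangle\le2\omega k/s$.

Call a row *bad* if $Z$ and $Z^*$ differ in at least $s/2$ of its entries. There are at most $2k/s$ bad rows, and they include all rows with label 0. Two remaining rows with the same label lie in the same block. So, once the bad rows are deleted, $\Psi_{\rm row}$ is at most $\sum_jn_j\ln n_j$, by superadditivity of $x\ln x$. Each deletion lowers $\Psi_{\rm row}$ by at most $1+\ln(n+N)$. The same holds for columns. Hence $\Psi_{\rm row}+\Psi_{\rm col}$ exceeds its true value by at most $\Lambda k/s\le\omega k/s$.

If $H^*$ is the harmony of the true partition, eq.(2) now gives
$$\tau(H-H^*)\le-k\big(\min(p-\tau,\tau-q)-9\omega/s\big).$$
This is negative unless $Z=Z^*$. Q.E.D.

**Proof of theorem:** (a) We show by induction on $i\ge0$ that, at time $r+2+i$:

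- every updated vertex outside $U_{r-i}$ carries the leader of its block;
- every leader has $\tau|L_{\lambda,r+2+i}|\le d/20$.

The first statement for $i=0$ is Lemma 7. Suppose that both hold for $i$, and let $v\notin U_{r-i-1}$ be updated next. By Lemma 1(c), $v$ has at most $3\Lambda^5d^{3/4}=o(d)$ neighbors in $U_{r-i}$. Its leader therefore has count at least $(1-o(1))d$, and every other label has count $o(d)$. The leader has positive weight, so its penalty is at most $d/20+o(d)$. Thus $v$ takes its leader.

The second statement is immediate in range (i). In range (ii), let $L$ be the set carrying $\lambda$ at the preceding time $r+1+i$, and let $y=|L|$. Then $y\ge\Lambda^{-7}d^{-1/4}s$, and $L$ has at most $\Lambda^{11}\kappa y$ vertices in each other block. For $i=0$ this follows from Lemma 6 and eq.(11). For $i\ge1$ it follows from the induction hypothesis and Lemma 1(a).

Consequently, every $v$ outside the block of $\lambda$ has
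$$P(v,L)\le(q+p\Lambda^{11}\kappa)y=o(\tau y).$$
Label 0 always has score at least $-\tau\Lambda$. So such a vertex can take $\lambda$ only if $c_\lambda(v)-P(v,L)\ge\tau y/2$. Since $\|E\|\le\omega$, the number of these vertices is at most
$$\frac{4\omega^2}{\tau^2y}\le4\Lambda^9d^{-7/20}s\le s.$$
Hence $|L_{\lambda,r+2+i}|\le(\Lambda+1)s$, which proves the second statement.

This induction is deterministic on the events already established, so it holds for all $i$. As $U_h$ is empty for $h<0$, every update from time $2r+3$ onward is correct. The factorization is therefore exact after $r+2\le T+1$ iterations, and it stays fixed. The leaders are then the only components with both weights positive.

(b) We have $Kq\le\Lambda m^*q\le\Lambda D/s\le\Lambda^2p$, so $\varphi'$ always satisfies the first condition of eq.(5). Put $\varepsilon'=(\varphi'd)^{-1/2}\le d^{-3/8}$.

If rate 1 violates the first condition, then $p\ge\Lambda^{-2}$. Hence $\Lambda^{25}\varepsilon'\le\varphi'p\le1$, and $\varphi'$ is admissible with $t=0$.

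Suppose that rate 1 violates the second condition. Let $t$ be the first index with $y_t:=pd_1\cdots d_t\ge\Lambda^{25}d^{-1/2}$. Then $y_t>\Lambda^{-25}\sqrt d>1$, so $t\ge1$ and $y_t\le\Lambda^{26}\sqrt d$. It follows that
$$\varphi'y_t\ge1\ge\Lambda^{25}\varepsilon',\qquad\varphi'y_t\,\varepsilon'\le\Lambda^{26}\sqrt{\varphi'}\le\Lambda^{-25}.$$
So $\varphi'$ is admissible.

(c) In range (ii), $s\min(p-\tau,\tau-q)\ge d^{4/5}/2>9\Lambda\sqrt d\ge9\omega$. Apply Lemma 8. Q.E.D.

**Proof of corollary:** Block $j$ receives no seed with probability at most $e^{-Kn_j/n}$. Its number of seeds is hypergeometric with mean at most $\Lambda/2$. The binomial Chernoff bounds hold for sampling without replacement [11], so this number is very likely at most $\Lambda$. Given such seeds, parts (a) and (b) of Theorem 1 show that one run is very likely exact. By part (c), it has larger harmony than any incorrect output. Decreasing $c$ if necessary gives the stated bound. Q.E.D.
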